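# Limits to Vulnerability: Destructive Candidate Control in Schulze, Ranked Pairs, and Other Refinements of Split Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

The Schulze method and ranked pairs always elect Split Cycle winners. Maushagen et al. [IJCAI 2024] showed that ranked pairs resists destructive control by replacing candidates and exact destructive multimode candidate control, and they left these cases open for Schulze. We prove a lower bound that does not depend on how a rule chooses among the Split Cycle winners.

Assume $\mathrm{NP}\not\subseteq\mathrm{RTIME}(n^{O(\log n)})$, and consider either the unique-winner model or rules that have a single winner whenever all margins are distinct and nonzero. Then no refinement of Split Cycle has a polynomial-time algorithm for destructive control by replacing candidates, or by adding an exact number of candidates. If the rule is also independent of clones, then destructive control by adding candidates and by deleting candidates are not both in P. Examples show that either one can be. For refinements that depend only on the isomorphism type of the weighted majority graph, the assumption $\mathrm P\neq\mathrm{NP}$ suffices in the unique-winner model.

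## 1 Introduction

When majorities cycle, every possible winner may lose some pairwise contest. The Schulze method [Schulze, 2011] and ranked pairs [Tideman, 1987] give the same guarantee in this situation: each loss of the winner is answered by a chain of majorities that are at least as large. The candidates with this property are the *Split Cycle winners* [Heitzig, 2002; Holliday and Pacuit, 2023]. There can be many of them, and a *refinement* of Split Cycle is any way of choosing among them.

In *destructive candidate control*, a chair adds, deletes, or replaces candidates to keep a despised candidate from winning. This is where the known results for the two rules diverge. Maushagen et al. [2024] list all these problems as NP-complete for ranked pairs. For Schulze, they leave adding, replacing, and exact multimode control open, and they state a polynomial-time algorithm for deleting. They also propose a route to a polynomial-time algorithm for adding and deleting together.

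We ask how far such vulnerability results can go if we may replace Schulze by any other refinement of Split Cycle. Table 1 summarizes the answer. Suppose that $\mathrm{NP}\not\subseteq\mathrm{RTIME}(n^{O(\log n)})$. Suppose also that we use the unique-winner model, or that the rule is *quasi-resolute*, meaning that it has one winner when all margins are distinct and nonzero.

- Destructive control by replacing candidates and the exact problems in Table 1 are not in P (Theorem 1). The rule may depend on the names of the candidates and on the individual votes in any way.
- If the rule is independent of clones, it is not vulnerable to both adding and deleting candidates (Theorem 2). Neither problem is forced to be hard on its own (Theorem 4).

For refinements that see only the weighted majority graph up to isomorphism, we obtain NP-hardness under deterministic Turing reductions in the unique-winner model (Theorem 3).

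| Rule | Adding | Deleting | Exact adding | Replacing, exact replacing, exact AC+DC |
|---|---|---|---|---|
| Every refinement as above | | | hard | hard |
| Every such refinement that is independent of clones | hard together with deleting | hard together with adding | hard | hard |
| Schulze, nonunique-winner model | P | hard | hard | hard |
| Split Cycle, first voter breaks ties | hard | P | hard | hard |
| Split Cycle, nonunique-winner model | P | P | P | |
| Top cycle, first voter breaks ties | P | P | P | |

*Table 1: Destructive candidate control. "Hard" means NP-hard under randomized Turing reductions running in time $n^{O(\log n)}$. Empty cells carry no claim.*

The main difficulty is that the refinement property leaves the winner open in the elections that matter. One can decide in polynomial time whether adding an exact number of candidates can push someone out of the Split Cycle set. A reduction must therefore use elections with several Split Cycle winners, without knowing which one the rule prefers.

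We build two kinds of elections in which only two candidates, $c$ and $d$, can win. In the first kind, $d$ can win only because the election contains a solution to a covering problem. In the second kind, the same holds for $c$. If the rule often elects the candidate who depends on the cover, then control by adding candidates solves the covering problem. Otherwise, the winner reveals the kind of the election. In that case control by deleting candidates, some of whom are protected, solves a constraint satisfaction problem.

Our results conflict with the polynomial-time algorithm for deleting candidates stated by Maushagen et al. [2024, Theorem 4]. Appendix A gives a counterexample to the claim on which that algorithm rests.

**Related Work:** Control goes back to Bartholdi et al. [1992], and its destructive form to Hemaspaandra et al. [2007]. Multimode control is due to Faliszewski et al. [2011], and replacement control to Loreggia et al. [2015]; see also Erdélyi et al. [2021]. Condorcet consistency alone does not force hardness, since Copeland is vulnerable to destructive control by adding and deleting candidates together [Faliszewski et al., 2011].

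For Schulze and ranked pairs, the closest works are Parkes and Xia [2012], Menton and Singh [2013], and Maushagen et al. [2024]. Their reductions use the definition of the particular rule. Loreggia et al. and Maushagen et al. also give lemmas for whole classes of rules, but these transfer hardness from a deletion problem that is already known to be hard. Cechlárová et al. [2026] study nominee selection in Schulze elections. Chavrimootoo et al. [2026] use axioms to decide when two control problems coincide as sets.

Several ingredients of our proof have precedents. Protecting a candidate by making copies is used by Menton and Singh. Charging a path for the labels it touches is familiar from Min-Rep [Kortsarz, 2001] and labeled path problems [Hassin et al., 2007]; see Duan [2026] for related path-preserving cuts. Drawing a conclusion from either outcome of an arbitrary choice between two witnesses resembles Ko's [1983] argument for P-selective sets.

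## 2 Preliminaries

An *election* $(C,V)$ consists of a set $C$ of candidates and a nonempty list $V$ of linear orders over $C$. For $S\subseteq C$, the election $(S,V)$ is obtained by restricting the votes. The *margin* $m(x,y)$ is the number of votes ranking $x$ above $y$ minus the number ranking $y$ above $x$. The *weighted majority graph* (WMG) has these margins as edge weights, and the *strength* of a path is its smallest margin.

A *voting rule* $\mathcal E$ assigns a nonempty set of winners to each election. We do not assume that it is anonymous, neutral, or efficiently computable. We write $[r]=\{1,\dots,r\}$.

**Split Cycle:** Candidate $y$ *defeats* $x$ if $m(y,x)>0$ and no path from $x$ to $y$ has strength at least $m(y,x)$. The Split Cycle winners are the undefeated candidates, and there is always at least one.

**Schulze:** Let $P(x,y)$ be the largest strength of a path from $x$ to $y$. Candidate $x$ wins if $P(x,y)\ge P(y,x)$ for all $y\ne x$.

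**Top cycle:** A candidate wins if it reaches every other candidate along nonnegative margins.

We use four properties of rules.

- A rule *refines Split Cycle* if all its winners are Split Cycle winners.
- It is *quasi-resolute* if it has exactly one winner whenever no two candidates are tied and all positive margins are distinct.
- A *clone set* is a set $Q$ of at least two candidates that is consecutive in every vote. A rule is *independent of clones* if removing one member of a clone set $Q$ changes neither the winners outside $Q$ nor whether some member of $Q$ wins.
- A rule is *graph-based* if every isomorphism between the WMGs of two elections maps the winners of one onto the winners of the other.

Schulze, ranked pairs, and River are quasi-resolute refinements of Split Cycle [Döring et al., 2025]. Schulze, Split Cycle, and the top cycle are independent of clones [Schulze, 2011; Holliday and Pacuit, 2023].

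We say that $p$ is *dethroned* if $p$ is not the unique winner (in the *unique-winner model*) or is not a winner (in the *nonunique-winner model*).

> **$\mathcal E$-Destructive Control by Adding and Deleting Candidates** (DCAC+DC)
>
> **Given:** Disjoint sets $C$ and $D$ of registered and unregistered candidates, votes $V$ over $C\cup D$, a candidate $p\in C$, and limits $\ell_{AC},\ell_{DC}$.
>
> **Question:** Are there $D'\subseteq D$ and $C'\subseteq C\setminus\{p\}$ with $|D'|\le\ell_{AC}$ and $|C'|\le\ell_{DC}$ such that $p$ is dethroned in $((C\setminus C')\cup D',V)$?

DCAC permits only additions, and DCDC permits only deletions. In replacement control, DCRC, there is a single limit $\ell$, and we require $|C'|=|D'|\le\ell$. The *exact* problems EDCAC, EDCAC+DC, and EDCRC require their limits to be met with equality. A rule is *vulnerable* to a control type if the corresponding problem is in P.

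We call a problem, or a pair of problems, *quasi-NP-hard* if 3SAT has a randomized $n^{O(\log n)}$-time algorithm with one-sided error and oracle access to it. If such a problem, or both members of such a pair, were in P, then $\mathrm{NP}\subseteq\mathrm{RTIME}(n^{O(\log n)})$.

We encode a 3CNF formula $\varphi$ of size $n$ in two ways.

**Exact cover:** In polynomial time one can compute a family $\mathcal S$ of triples from a set $[3s]$ that contains a partition of $[3s]$ if and only if $\varphi$ is satisfiable [Garey and Johnson, 1979]. By adding disjoint triples, we may assume $s\ge n$.

Let $\Pi$ be the set of all partitions of $[3s]$ into triples. If $\pi^*\in\Pi$ and $\sigma$ is a uniformly random permutation of $[3s]$, then $\sigma(\pi^*)$ is uniform in $\Pi$.

**Label cover:** An instance $\Gamma$ has variables $U$, an alphabet $\Sigma$, and constraints $(u_j,v_j,R_j)$ for $j\in[L]$. Here $u_j\ne v_j$ are variables and $R_j\subseteq\Sigma^2$. Every variable occurs in some constraint. An assignment $\alpha:U\to\Sigma$ satisfies constraint $j$ if $(\alpha(u_j),\alpha(v_j))\in R_j$.

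**Fact 1** [Arora and Safra, 1998; Arora et al., 1998; Raz, 1998]. *Given $\varphi$ and an integer $g\ge2$, one can compute in time $n^{O(\log g)}$ a label cover instance $\Gamma$ with the following properties. If $\varphi$ is satisfiable, some assignment satisfies all constraints. Otherwise, every assignment satisfies less than a $1/g^2$ fraction of them.*

A *label* is a pair $(u,\mu)\in U\times\Sigma$. Its *weight* is $\deg(u)$, the number of constraints containing $u$. The labels $(u,\alpha(u))$ of an assignment thus have total weight $2L$. A set of labels *supports* $\Gamma$ if, for every $j$, it contains both $(u_j,\mu)$ and $(v_j,\nu)$ for some $(\mu,\nu)\in R_j$. The following rounding argument is standard.

**Lemma 1.** *If $\varphi$ is unsatisfiable, every set of labels that supports $\Gamma$ has weight greater than $2gL$.*

*Proof.* Suppose that a supporting set has $n_u$ labels for each variable $u$, and that its weight $\sum_j(n_{u_j}+n_{v_j})$ is at most $2gL$. Give each variable one of its labels, uniformly and independently. Constraint $j$ is satisfied with probability at least
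$$\frac1{n_{u_j}n_{v_j}}\ \ge\ \frac4{(n_{u_j}+n_{v_j})^2}.$$
By convexity, the expected fraction of satisfied constraints is at least $4/(2g)^2=1/g^2$. This contradicts Fact 1. ∎

## 3 Exact Control and Control by Replacing Candidates

This section proves our first lower bound.

**Theorem 1.** *Let $\mathcal E$ refine Split Cycle. In the unique-winner model, each of $\mathcal E$-EDCAC, $\mathcal E$-EDCAC+DC, $\mathcal E$-DCRC, and $\mathcal E$-EDCRC is quasi-NP-hard. If $\mathcal E$ is quasi-resolute, the same holds in the nonunique-winner model.*

All instances in the proof are restrictions of one *master election*. If two control actions leave the same set of candidates, they therefore produce the same votes and the same winners, whatever the rule is. We identify each restriction with its candidate set.

**The master election.** Let $b=|\Sigma|^2$. For each label $(u,\mu)$, create $b\deg(u)$ *blocks* carrying that label, and let $I$ be the set of all blocks. Below, $T$ ranges over all triples from $[3s]$, not only those in $\mathcal S$. The candidates are:

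- two rivals $c$ and $d$;
- *elements* $a_{i,e}$ for $i\in I$ and $e\in[3s]$, forming a set $A$;
- *helpers* $x_{i,T}$ of $c$, for $i\in I$, and helpers $y_T$ of $d$;
- *track candidates* $z_{e,j,\mu,\nu}$ for $e\in[3s]$, $j\in[L]$, and $\mu,\nu\in\Sigma$, forming a set $Z$ of size $3sLb$.

We say that $z_{e,j,\mu,\nu}$ lies in *layer* $j$ of *track* $e$. Let $M$ be the number of candidates so far. We add two sets $W_c$ and $W_d$ of $M$ *guards* each.

Every pair of candidates is joined by one arc, and each arc has a level.

| Level | Arc | For each |
|---|---|---|
| 5 | $p\to w$ and $w\to q$ | $p\in\{c,d\}$, $w\in W_p$, nonguard $q\neq p$ |
| 4 | $c\to x_{i,T}$ and $d\to y_T$ | $i$, $T$ |
| 4 | $x_{i,T}\to a_{i,e}$ | $i$, $T$, and $e\in T$ |
| 4 | $y_T\to z$ | $z$ on a track $e\in T$ |
| 4 | $z\to z'$ | $z$ in layer $j$ and $z'$ in layer $j+1$ of the same track |
| 4 | $z_{e,j,\mu,\nu}\to a$ | element $a$ of a block labeled $(u_j,\mu)$ or $(v_j,\nu)$ |
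| 3 | $a\to c$ | $a\in A$ |
| 3 | $z\to d$ | $z$ in layer $L$ |
| 2 | $c\to z$ | $z$ in layer $1$ |
| 1 | $d\to c$ | |
| 0 | a fixed arbitrary direction | remaining pair |

List the arcs by nondecreasing level, and give the $r$th arc margin $2r$. McGarvey's [1953] construction realizes these margins with $O(M^4)$ votes. The margins are distinct and nonzero. Hence, for a quasi-resolute rule, the two winner models agree on every restriction.

We will repeatedly use the following consequence of the ordering of the margins.

> **(∗)** If an arc $y\to x$ in a set $S$ has level $h\ge1$, and $S$ has no path from $x$ to $y$ along arcs of level at least $h$, then $y$ defeats $x$ in $S$.

An element $a_{i,e}$ is *covered* in $S$ if $S$ contains some $x_{i,T}$ with $e\in T$. Track $e$ is *covered* if $S$ contains some $y_T$ with $e\in T$. A track is *complete* if $S$ meets each of its layers. A set of track candidates *hits* a block if one of them has level-4 arcs to the elements of that block.

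**Lemma 2.** *Let $S$ contain $c$ and $d$ and no guard.*

*(a) Suppose that every track is covered and that every element in $S$ is covered or lies in a block hit by $S\cap Z$. Then all candidates other than $c$ and $d$ are defeated. If, in addition, no track is complete or some element in $S$ is uncovered, then $d$ is the only Split Cycle winner.*

*(b) Suppose that every track is complete, and that every element in $S$ is covered and lies in a block not hit by $S\cap Z$. If some track is uncovered, then $c$ is the only Split Cycle winner.*

*Proof.* The level-4 arcs form an acyclic graph, and $S$ has no level-5 arc. By (∗), every candidate entered by a level-4 arc within $S$ is defeated. This includes all helpers.

(a) By assumption, it also includes all elements and track candidates in $S$.

Suppose that some element $a\in S$ is uncovered. Starting from $c$, arcs of level at least 3 lead only to helpers of $c$, to covered elements, and back to $c$. So $a$ defeats $c$.

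Suppose instead that no track is complete, and consider a simple path from $c$ to $d$ along arcs of positive level. It avoids all $y_T$, since these are entered only from $d$. It enters $d$ from layer $L$ of some track, and it can enter a layer $j>1$ only from layer $j-1$ of the same track. That track would be complete. So there is no such path, and $d$ defeats $c$.

(b) All elements in $S$, and all track candidates outside layer 1, are entered by level-4 arcs and hence defeated. Consider the set consisting of $d$, its helpers, and $S\cap Z$. No arc of level at least 2 leaves this set within $S$, because $S$ contains no element of a hit block. So $c$ defeats every candidate in layer 1.

Starting from $d$, arcs of level at least 3 lead only to helpers of $d$, to covered tracks, and back to $d$. Thus a candidate in layer $L$ of an uncovered track defeats $d$. ∎

We use two kinds of queries. In both, $C$ and $D$ are disjoint sets of nonguards, and $p\in C\cap\{c,d\}$.

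- $\mathrm{Add}(C,D,p,\ell)$: Is $p$ dethroned in $C\cup D'$ for some $D'\subseteq D$ with $|D'|\le\ell$?
- $\mathrm{Del}(C,D,p,\ell)$: Is $p$ dethroned in $C\cup(D\setminus K)$ for some $K\subseteq D$ with $|K|\le\ell$?

The first is an instance of DCAC. The second is deletion control in which the candidates of $C$ are protected.

Polynomially many Del queries suffice to find a successful set $K$ if one exists. Indeed, if the answer is yes for limit $\ell$ and no for limit $0$, then $\mathrm{Del}(C,D\setminus\{q\},p,\ell-1)$ holds for some $q\in D$, and we recurse.

**Lemma 3.** *Under the hypotheses of Theorem 1, 3SAT has a randomized $n^{O(\log n)}$-time algorithm with one-sided error that uses Add and Del queries.*

*Proof.* Given $\varphi$, compute $\mathcal S$, compute $\Gamma$ with $g=s^2$, and build the master election. Then $M=n^{O(\log n)}$. Set
$$k=9sLb\qquad\text{and}\qquad t=2gLb-k=(2s^2-9s)Lb .$$
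Since $\log M=O(\log^2 s)$, for all sufficiently large $n$ we have
$$(M+1)^k\,2^{-t}\le\tfrac14. \tag{1}$$
Smaller formulas are solved by brute force.

For $\pi=(\pi_i)_{i\in I}\in\Pi^I$ and a family $\beta$ of triples, write
$$X(\pi)=\{x_{i,T}: i\in I,\ T\in\pi_i\},\qquad Y(\beta)=\{y_T:T\in\beta\}.$$
For any assignment $\alpha$, whether or not it satisfies $\Gamma$, let
$$Z_\alpha=\{z_{e,j,\alpha(u_j),\alpha(v_j)}: e\in[3s],\ j\in[L]\}.$$
This set hits exactly $2Lb$ blocks. Let $A_\alpha$ be the set of elements of all other blocks, and put
$$F(\alpha,\pi)=\{c,d\}\cup A_\alpha\cup X(\pi)\cup Z_\alpha .$$

The algorithm has three steps. All random choices are uniform and independent.

**Step 1.** Choose an assignment $\alpha$, a vector $\pi\in\Pi^I$, and a permutation $\sigma$ of $[3s]$. Accept if $\mathrm{Add}\big(F(\alpha,\pi),\,Y(\sigma(\mathcal S)),\,c,\,s\big)$ holds.

**Step 2.** Choose a fresh $\pi\in\Pi^I$, a partition $\beta\in\Pi$, and a permutation $\tau_u$ of $\Sigma$ for each variable $u$. Put
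$$Z^\tau=\{z_{e,j,\tau_{u_j}(\mu),\tau_{v_j}(\nu)}: e\in[3s],\ j\in[L],\ (\mu,\nu)\in R_j\},$$
$$S(\pi)=\{c,d\}\cup X(\pi)\cup Y(\beta)\cup A\cup Z^\tau .$$
Using Del queries, search for a set $K\subseteq A\cup Z^\tau$ with $|K|\le k$ such that $d$ is dethroned in $S(\pi)\setminus K$. Reject if there is none. Accept if $Z^\tau\setminus K$ hits at most $2gLb$ blocks.

**Step 3.** Now more than $t$ blocks are hit by $Z^\tau\setminus K$ and have no element in $K$. Let $J(K)$ consist of the first $t$ of them, in a fixed order of $I$. Choose $i^*\in J(K)$ and a fresh permutation $\sigma$. Put
$$C=S(\pi)\setminus\big(K\cup\{x_{i,T}:i\in J(K)\}\big),$$
$$D=\{x_{i,T}: i\in J(K)\setminus\{i^*\},\ T\text{ any triple}\}\ \cup\ \{x_{i^*,T}:T\in\sigma(\mathcal S)\}.$$
Accept if $\mathrm{Add}(C,D,d,st)$ holds, and reject otherwise.

*Suppose that $\varphi$ is unsatisfiable.* We show that the algorithm never accepts.

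In Step 1, no choice of at most $s$ triples from $\sigma(\mathcal S)$ covers all tracks. By Lemma 2(b), $c$ is the unique winner after every permitted addition.

If Step 2 finds a set $K$, then by Lemma 2(a) some track is complete in $S(\pi)\setminus K$. After undoing the permutations $\tau_u$, the labels of the hit blocks therefore support $\Gamma$. By Lemma 1 they have weight greater than $2gL$. So more than $2gLb$ blocks are hit, and Step 2 does not accept.

In Step 3, all elements of the blocks in $J(K)$ are present. Covering them takes at least $s$ helpers in each block, and $s$ helpers do not suffice in block $i^*$. So every addition of at most $st$ helpers leaves an element uncovered. The blocks in $J(K)$ are hit, the elements of the other blocks are covered, and $Y(\beta)$ covers all tracks. By Lemma 2(a), $d$ is the unique winner.

*Now suppose that $\varphi$ is satisfiable.* Fix a partition $\pi^*\subseteq\mathcal S$ of $[3s]$ and an assignment $\alpha^*$ satisfying $\Gamma$. For uniform and independent $\alpha$, $\pi$, and $\beta\in\Pi$, let
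$$\theta=\Pr\big[d\text{ is the unique winner of }F(\alpha,\pi)\cup Y(\beta)\big].$$

**Case 1: $\theta\ge1/2$.** In Step 1, the chair may add $Y(\sigma(\pi^*))$. The partition $\sigma(\pi^*)$ is uniform and independent of $\alpha$ and $\pi$. So this addition dethrones $c$ with probability at least $1/2$.

**Case 2: $\theta<1/2$.** In Step 2, define $\alpha(u)=\tau_u(\alpha^*(u))$. This assignment is uniform and independent of $\pi$ and $\beta$, and $Z_\alpha\subseteq Z^\tau$. The set
$$K_0=(A\setminus A_\alpha)\cup(Z^\tau\setminus Z_\alpha)$$
has size at most $6sLb+3sLb=k$, and $S(\pi)\setminus K_0=F(\alpha,\pi)\cup Y(\beta)$. Thus Step 2 finds some set $K$ with probability greater than $1/2$.

This set may differ from $K_0$ and may depend on $\pi$ arbitrarily, so we treat all possible sets at once. Fix $\tau$ and $\beta$. Call a set $K\subseteq A\cup Z^\tau$ *admissible* if $|K|\le k$ and $Z^\tau\setminus K$ hits more than $2gLb$ blocks. There are at most $(M+1)^k$ admissible sets. Neither admissibility nor $J(K)$ depends on $\pi$.

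For admissible $K$ and $\rho\in\Pi^{J(K)}$, let $\pi[\rho]$ be the vector $\pi$ with its coordinates in $J(K)$ replaced by $\rho$. Define
$$\mathcal G_K(\pi)=\{\rho\in\Pi^{J(K)}: d\text{ is dethroned in }S(\pi[\rho])\setminus K\}.$$
Call $\pi$ *exceptional* if, for some admissible $K$,
$$\pi|_{J(K)}\in\mathcal G_K(\pi)\qquad\text{and}\qquad|\mathcal G_K(\pi)|\le2^{-t}|\Pi|^t. \tag{2}$$
The set $\mathcal G_K(\pi)$ depends only on the coordinates of $\pi$ outside $J(K)$. Conditioning on these coordinates shows that (2) has probability at most $2^{-t}$ for each fixed $K$. By (1), $\pi$ is exceptional with probability at most $1/4$.

Hence, with probability at least $1/4$, Step 2 finds a set $K$ and $\pi$ is not exceptional. Fix such an outcome, and suppose that Step 2 does not accept. Then $K$ is admissible and $\pi|_{J(K)}\in\mathcal G_K(\pi)$, so $|\mathcal G_K(\pi)|>2^{-t}|\Pi|^t$.

Let $\mathcal P_i\subseteq\Pi$ be the projection of $\mathcal G_K(\pi)$ to coordinate $i$. A set is contained in the product of its projections. By the inequality of arithmetic and geometric means,
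$$\frac1t\sum_{i\in J(K)}\frac{|\mathcal P_i|}{|\Pi|}\ \ge\ \Big(\prod_{i\in J(K)}\frac{|\mathcal P_i|}{|\Pi|}\Big)^{1/t}\ >\ \frac12 .$$
So in Step 3 we have $\sigma(\pi^*)\in\mathcal P_{i^*}$ with probability greater than $1/2$. In that event, some $\rho\in\mathcal G_K(\pi)$ has $\rho_{i^*}=\sigma(\pi^*)$. All $st$ helpers described by $\rho$ belong to $D$. Adding them to $C$ yields $S(\pi[\rho])\setminus K$, where $d$ is dethroned, and Step 3 accepts.

In both cases the algorithm accepts with probability at least $1/8$. A constant number of repetitions raises this above $1/2$. ∎

*Proof of Theorem 1.* By Lemma 3, it suffices to answer Add and Del queries using any one of the four problems.

For EDCAC, ask whether $p$ can be dethroned by adding exactly $r$ members of $D$ to $C$, where $0\le r\le|D|$. For an Add query, try all $r\le\ell$. For a Del query, try all $r\ge|D|-\ell$. This also handles EDCAC+DC, with deletion limit zero.

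For DCRC and EDCRC, we simulate each of these EDCAC questions. Register $r$ guards from $W_p$ in addition to $C$, and set the replacement limit to $r$.

Suppose that a guard remains after the replacement. The level-5 arcs among the present candidates form an acyclic graph and enter every candidate except $p$. By (∗), $p$ is the only Split Cycle winner. A successful replacement must therefore remove all $r$ guards. It then removes nobody else and adds exactly $r$ members of $D$. Conversely, every addition of exactly $r$ members of $D$ can be made in this way. ∎

## 4 Adding versus Deleting Candidates

Exactness was needed above only to protect candidates from deletion. Independence of clones provides the same protection for the standard problems.

**Theorem 2.** *Let $\mathcal E$ refine Split Cycle and be independent of clones. In the unique-winner model, the pair consisting of $\mathcal E$-DCAC and $\mathcal E$-DCDC is quasi-NP-hard, and so is $\mathcal E$-DCAC+DC. If $\mathcal E$ is quasi-resolute, the same holds in the nonunique-winner model.*

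*Proof.* Add queries are DCAC instances, and DCAC+DC contains both single problems as special cases. By Lemma 3, it remains to reduce $\mathrm{Del}(C,D,p,\ell)$ to DCDC.

Register all of $C\cup D$. For each $q\in C\setminus\{p\}$, insert $\ell$ new candidates directly after $q$ in every vote. Together with $q$, they form the *class* of $q$. Keep the deletion limit $\ell$. Our queries have $\ell\le k=3|Z|$, so the instance has size polynomial in $M$.

Consider any deletion of at most $\ell$ candidates, and let $K$ be its part in $D$. Every class retains a member. We can pass from the resulting election to $C\cup(D\setminus K)$ by first restoring all classes and then removing all new candidates, one candidate at a time.

Each step adds or removes one member of a clone set that does not contain $p$. It therefore preserves whether $p$ wins and whether anyone else wins. So, in either model, the deletion succeeds if and only if $p$ is dethroned in $C\cup(D\setminus K)$. ∎

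Maushagen et al. [2024] also consider deleting *groups* of candidates (DCDCG), where a group can only be deleted as a whole. A Del query is the special case in which $C$ is the group of $p$ and all other groups are singletons. Thus the pair consisting of DCAC and DCDCG is quasi-NP-hard under the hypotheses of Theorem 1 alone.

## 5 Graph-Based Refinements Resist Destructive Control

Randomness and the large value of $g$ were needed because a rule may treat isomorphic WMGs differently. For graph-based rules we can dispense with both.

**Theorem 3.** *Let $\mathcal E$ be a graph-based refinement of Split Cycle, or let it arise from one by breaking ties among the winners with a fixed order of the candidates. Then the unique-winner statement of Theorem 1 holds with NP-hardness under deterministic polynomial-time Turing reductions. If $\mathcal E$ is independent of clones, so does that of Theorem 2.*

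*Proof.* Give every arc of level $h$ the margin $2h$, so that level-0 pairs are tied. Property (∗) still holds. Hence so do Lemma 2 and the simulations of Add and Del queries.

Let $\mathcal S_0$ be an exact cover instance on $[3s_0]$ that is equivalent to $\varphi$. Let $\mathcal S$ consist of two disjoint copies of it, so that $s=2s_0$. Take $g=9$ and $k=9sLb$. The master election now has polynomial size. Run Steps 1 and 2 with arbitrary fixed choices in place of the random ones, and replace Step 3 as follows.

**Step 3′.** More than $18Lb$ blocks are hit, and $|K|\le k=18s_0Lb$. So some hit block $i$ has fewer than $s_0$ elements in $K$. Among the $2s_0$ triples of $\pi_i$, choose $s_0$ that have lost no element, and let $B$ be their union. Remove the helpers of these triples from $S(\pi)\setminus K$. Place a copy of $\mathcal S_0$ on $B$, and offer the helpers $x_{i,T}$ for $T$ in this copy. Accept if and only if $d$ can be dethroned by adding at most $s_0$ of them.

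Suppose that $\varphi$ is unsatisfiable. As before, Steps 1 and 2 do not accept. In Step 3′, some element $a_{i,e}$ with $e\in B$ stays uncovered, so $d$ is the unique winner by Lemma 2(a).

Now suppose that $\varphi$ is satisfiable. Every election $F(\alpha,\pi)\cup Y(\beta)$ with $\beta\in\Pi$ consists of $c$, $d$, and:

- $s(|I|-2Lb)$ helpers of $c$, each with three elements of its own;
- $2sLb$ helpers of $c$ without elements;
- $s$ helpers of $d$, each with three tracks of its own, each track having one candidate per layer.

All its track candidates are tied with all its elements. Thus the WMGs of these elections are isomorphic by maps that fix $c$ and $d$. By Lemma 2(a), only $c$ and $d$ can win. So these elections all have the same winners, also after tie-breaking.

If $d$ is their unique winner, Step 1 accepts. Otherwise, Step 2 finds a set $K$, and either it accepts or Step 3′ is reached. In Step 3′, add the helpers of an exact cover of $B$, and take a permutation of $B$ that carries this cover to the removed triples. The elements indexed by $B$ have identical margins against all candidates other than the exchanged helpers. Hence the permutation induces an isomorphism to the WMG of $S(\pi)\setminus K$ that fixes $c$ and $d$. Again only $c$ and $d$ can win, so $d$ is dethroned and Step 3′ accepts. ∎

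## 6 Vulnerable Rules

We now show that the hypotheses of Theorem 2 do not determine which of the two problems is hard. We also show that, for exact adding and for the pair in Theorem 2, we can drop neither the refinement hypothesis nor quasi-resoluteness in the nonunique-winner model.

For a rule $\mathcal E$, let $\mathcal E^1$ elect the first voter's favorite among the $\mathcal E$-winners. Tie-breaking by a voter is used for ranked pairs by Zavist and Tideman [1989]. The rule $\mathcal E^1$ always has exactly one winner. It inherits independence of clones from $\mathcal E$, since clone sets are consecutive in the first vote.

**Theorem 4.** *The following problems are in P. All four rules are independent of clones.*

*(a) DCAC for Schulze in the nonunique-winner model. This rule is a quasi-resolute refinement of Split Cycle.*

*(b) DCDC for Split Cycle$^1$. This rule is a resolute refinement of Split Cycle.*

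*(c) DCAC, DCDC, and EDCAC for Split Cycle in the nonunique-winner model.*

*(d) DCAC, DCDC, and EDCAC for Top Cycle$^1$. This rule is resolute and Condorcet-consistent.*

Part (a) was claimed in the first preprint version of Menton and Singh [2013] and later withdrawn, so we include a proof.

*Proof.* Let $H_\lambda$ be the digraph of all edges with margin at least $\lambda$.

(a) Candidate $p$ is not a Schulze winner of $S$ if and only if, for some margin $\lambda$, some candidate reaches $p$ in $H_\lambda[S]$ but is not reachable from $p$.

Fix $\lambda$ and $r\in(C\cup D)\setminus\{p\}$. Call a candidate $q\ne r$ *blocked* if $H_\lambda$ has a path from $q$ to $r$ whose inner vertices all lie in $C$. We claim that control with limit $\ell$ is possible if and only if, for some $\lambda$ and $r$, the graph $H_\lambda$ has a path from $r$ to $p$ with no blocked vertex and at most $\ell$ vertices in $D$. This condition can be tested by shortest-path computations.

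Given such a path $Q$, add its vertices from $D$. Suppose that $p$ now had a simple path to $r$ in $H_\lambda$. The last vertex of this path that precedes $r$ and lies on $Q$ would be blocked, which is a contradiction. So $p$ is dethroned.

Conversely, suppose that a permitted addition yields a set $S$ in which $p$ is dethroned. For a suitable $\lambda$, take a path to $p$ in $H_\lambda[S]$ from a candidate that $p$ cannot reach. Let $r$ be the last vertex on this path that $p$ cannot reach. All later vertices are reachable from $p$, so none of them reaches $r$ in $H_\lambda[S]$. Since $C\subseteq S$, none of them is blocked. The subpath from $r$ to $p$ is as required.

(c) DCAC and DCDC reduce to EDCAC by trying all permitted sizes, where for DCDC we register only $p$. So consider EDCAC with limit $\ell\le|D|$.

Try each candidate $r$ with $m(r,p)>0$, requiring $\ell\ge1$ if $r\in D$. It defeats $p$ exactly when it is present and no path from $p$ to $r$ in $H_{m(r,p)}$ is present. This can be arranged if and only if some set of at most $|D|-\ell$ vertices of $D\setminus\{r\}$ meets all such paths. A minimum vertex cut computation decides this.

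(b) Candidate $p$ loses if and only if it is defeated, or some candidate $r$ that the first voter prefers to $p$ is undefeated. The first possibility is handled by (c).

For the second, fix $r$. A candidate that defeats $r$ still defeats $r$ after other candidates are deleted, so it must itself be deleted. Repeatedly deleting the candidates that defeat $r$ therefore yields the unique inclusion-minimal deletion set that leaves $r$ undefeated. Accept if this set respects the limit and does not contain $p$.

(d) Again it suffices to solve EDCAC with limit $\ell\le|D|$. Candidate $p$ loses if and only if some candidate $r$ is not reachable from $p$ in $H_0$, or some candidate $r$ that the first voter prefers to $p$ reaches $p$ in $H_0$.

The first possibility is a vertex cut problem, as in (c). The second is preserved under adding candidates. It can therefore be arranged if and only if $H_0$ has a path from such an $r$ to $p$ with at most $\ell$ vertices in $D$. ∎

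Combining Theorem 2 with parts (a) and (b) gives the remaining entries of Table 1.

**Corollary 1.** *Schulze-DCDC in the nonunique-winner model and Split Cycle$^1$-DCAC are quasi-NP-hard.*

## 7 Conclusion and Future Work

Unless $\mathrm{NP}\subseteq\mathrm{RTIME}(n^{O(\log n)})$, no quasi-resolute way of choosing among the Split Cycle winners makes destructive control by replacing candidates easy. If the choice is also independent of clones, it can be vulnerable to adding candidates or to deleting candidates, but not to both.

Two questions remain. First, our reduction for arbitrary rules is randomized and takes quasi-polynomial time, and we do not know whether $\mathrm P\ne\mathrm{NP}$ suffices beyond the rules of Theorem 3. Second, we do not know whether independence of clones can be dropped from Theorem 2.

## Ethical Statement

Our lower bounds concern the worst case. They do not show that any particular election is safe from control, and they should not replace safeguards on who may add or remove candidates.

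## A Deferred Counterexample from Section 1

The algorithm of Maushagen et al. [2024] for Schulze-DCDC relies on their Theorem 3. That theorem is used to restrict the search to deletion sets whose members all beat one common rival directly. This restriction can exclude every solution.

**Example 1.** Take candidates $d,a_1,a_2$ and three further sets $B_1,B_2,B_3$ of three candidates each. An arc to or from a set stands for arcs to or from all its members. Give margin 4 to the arcs
$$d\to a_1\to B_1,\qquad d\to a_2\to B_2,\qquad B_1\to B_2\to B_3\to B_1,$$
give margin 2 to $B_3\to d$, and tie all other pairs. Let $d$ be the despised candidate, and let the deletion limit be 2.

Deleting $a_1$ and $a_2$ dethrones $d$, since then $P(q,d)=2>0=P(d,q)$ for $q\in B_3$. Every other permitted deletion leaves some $a_i$ and a member of each $B_j$. Then $d$ reaches every remaining candidate with strength 4, while every path into $d$ has strength at most 2. So $\{a_1,a_2\}$ is the only solution, and no candidate is beaten directly by both of its members.

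No other polynomial-time algorithm exists unless $\mathrm P=\mathrm{NP}$. To see this, consider the Del query of Step 2 for Schulze, with the parameters and margins of Section 5.

If $\varphi$ is satisfiable, deleting $K_0$ gives $P(c,d)=4>2=P(d,c)$, so $d$ is not a winner.

If $\varphi$ is unsatisfiable, consider any permitted set $K$. By Lemma 2(a), only $c$ and $d$ can win, and $d$ is the unique winner if no track is complete. If some track is complete, then more than $18Lb$ blocks are hit by Lemma 1. These blocks have more than $k$ elements, so one of their elements survives. This gives $P(d,c)\ge6>4\ge P(c,d)$, and again $d$ is the unique winner.

The cloning step in the proof of Theorem 2 turns this query into an equivalent instance of Schulze-DCDC, in either winner model.
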